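# ε-OPTIMALITY OF STOCHASTIC AUTOMATA WHEN NO ACTION NEED BE BEST AT EVERY STEP

Claude

*Autonomous unpublished manuscript*

## PREFACE

Baba (1983) proved that the MGAE reinforcement scheme is ε-optimal in a nonstationary multi-teacher environment in which one action beats all others by a fixed margin at every step. We replace this hypothesis by a condition on the accumulated lead of that action. For schemes with constant total gain, any lead bounded below by a nonrandom function growing faster than $\sqrt t$ is enough. For the linear reward-inaction scheme, with nonrandom mean penalties bounded away from 1, we give a necessary and sufficient condition for ε-optimality from all initial vectors that give the action positive probability. For three or more actions and a continuous positive total gain, we show that a linear lead guarantees ε-optimality from all interior initial vectors, also in environments that react to the automaton, if and only if the total gain is constant.

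## INTRODUCTION

Norman (1968) showed that the two-action linear reward-inaction ($L_{R-I}$) scheme finds the better action with probability close to one when its step is small. Lakshmivarahan and Thathachar (1973) described the wider class of absolutely expedient schemes. Baba and Sawaragi (1975) treated the $L_{R-I}$ scheme in a nonstationary environment. Baba (1983, Theorem 1) extended their result to the MGAE scheme, with several teachers and responses in $[0,1]$. In both papers the mean penalties may vary, but one action must always be best by a fixed margin.

Later work has gone in several directions. Lamberton, Pagès and Tarrès (2004) studied two actions in a stationary environment. They proved convergence with probability 1 for suitable decreasing steps, and bounded the error probability by a multiple of the step when the step is constant. Baba and Mogami (2006) obtained convergence with probability 1 in a nonstationary multi-teacher environment by a different algorithm. The importance-weighted algorithms of Auer et al. (2002) cope with arbitrary reward sequences, but are not of MGAE type.

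Two papers are closest to ours. Tarrès and Vandekerkhove (2012) let the better of two actions be better only on average. They prove convergence with probability 1, assuming decreasing steps and deterministic payoffs whose averages converge at a logarithmic rate. Oyarzun and Ruf (2014, Theorem 2.1) allow a varying margin $\delta_t\ge0$ with $\sum\delta_t^2=\infty$, but their step at time $t$ is proportional to $\delta_t$. Both results change the step rule.

In this paper we leave the MGAE scheme unchanged and ask in which environments it is ε-optimal.

Theorem 1 bounds the error probability of every MGAE scheme in terms of a gain-weighted lead, for any number of actions and for history-dependent environments. It recovers Baba's theorem, and it allows margins that vanish or change sign.

Theorem 2 gives an exact criterion for the $L_{R-I}$ scheme when the mean penalties are arbitrary nonrandom sequences bounded away from 1. For two actions it is exact for each interior initial vector. For more actions it is exact when all initial vectors giving the action positive probability are considered. If the action is never worse than any other, ε-optimality from the uniform vector holds exactly when each of its leads, divided by $\sqrt t$, tends to infinity.

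Theorem 3 shows that, for three or more actions and a continuous positive nonconstant gain, the weighting in Theorem 1 cannot be removed.

Exponential test functions were already used by Norman and by Baba. Our time-dependent exponents, and the sums in our criterion, are suggested by extinction formulas for branching processes in varying environments (Kendall 1948; Agresti 1975). Uecker and Hermisson (2011) use such formulas to approximate fixation probabilities in genetics. The bounds in Theorems 1 and 2 are proved for the automaton itself, without a branching or diffusion approximation.

## MODEL OF THE AUTOMATON AND OF THE MULTI-TEACHER ENVIRONMENT

The automaton has $r\ge2$ actions. Let $F_t$ be the σ-field of the history up to time $t$. Given $F_t$, the action $I(t)$ is drawn from the probability vector $P(t)=(p_1(t),\dots,p_r(t))$. Each of $n$ teachers returns a penalty strength in $[0,1]$, and $\xi(t)$ denotes their average.

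Given $F_t$ and $I(t)=i$, the variable $\xi(t)$ has an $F_t$-measurable distribution with mean $C_i(t)$. The rule producing these distributions may use the history and its own randomness, but does not involve the step parameter $\theta$. We write $E_t$ for expectation given $F_t$, and $E_{t,i}$ when $I(t)=i$ is also given.

Baba's hypothesis is that, for some action $\alpha$ and some $\delta>0$,

$$C_\alpha(t)+\delta<C_j(t)\qquad\text{for all } j\ne\alpha,\text{ all } t,\text{ and all sample points}.\tag{1}$$

**MGAE SCHEME.** Let $e_i$ be the $i$th unit vector. Then

$$P(t+1)=P(t)+\gamma(t)\,[e_{I(t)}-P(t)],\qquad \gamma(t)=\theta\,\{b(P(t))[1-\xi(t)]-a(P(t))\,\xi(t)\}.\tag{2}$$

Here $a$ and $b$ are bounded nonnegative measurable functions. In Baba's notation, $a=-\bar\lambda$ and $b=-\bar\mu$. We call $g=a+b$ the *total gain*, assume it positive in the interior of the simplex, and put $g_t=g(P(t))$. The $L_{R-I}$ scheme is the case $a=0$, $b=1$.

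The scheme is required to keep probabilities positive for some $\theta>0$. After rescaling $\theta$ we may therefore assume

$$g(P)\le1,\qquad a(P)(1-p_i)\le p_i\quad(i=1,\dots,r).\tag{3}$$

Throughout, $0<\theta\le1/8$. Then $p_i(t+1)\ge(1-\theta)p_i(t)$, and

$$|\gamma(t)|\le\theta g_t,\qquad E_{t,\alpha}\gamma(t)-E_{t,j}\gamma(t)=\theta g_t\,[C_j(t)-C_\alpha(t)].\tag{4}$$

The initial vector is nonrandom, and interior unless stated otherwise. Baba takes it uniform.

**DEFINITION 1.** *The automaton is ε-optimal for $\alpha$ from $P(0)$ if* $\lim_{\theta\to0}\liminf_{t\to\infty}E\,p_\alpha(t)=1$.

This is Baba's definition with a lower limit, since $p_\alpha(t)$ need no longer be a submartingale. Let $W_i$ be the event that $p_i(t)\to1$. By Fatou's lemma,

$$\Pr(W_\alpha)\le\liminf_{t\to\infty}E\,p_\alpha(t)\le1-\Pr(W_j)\qquad(j\ne\alpha).\tag{5}$$

**DEFINITION 2.** *The lead of $i$ over $j$, and the weighted lead of $\alpha$ over $j$, are*

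$$G_{ij}(t)=\sum_{s<t}[C_j(s)-C_i(s)],\qquad H_j(t)=\sum_{s<t}g_s\,[C_j(s)-C_\alpha(s)].$$

We abbreviate $G_j=G_{\alpha j}$. These sequences start at 0 and change by at most 1 per step.

## ε-OPTIMALITY OF THE MGAE SCHEME UNDER A CUMULATIVE LEAD

**THEOREM 1.** *Consider any MGAE scheme satisfying (3), in any environment. Put*

$$Q_j=\theta^2\sum_{t\ge0}g_t^2\,e^{-\theta H_j(t)}.$$

*For $\kappa>0$, let $D_\kappa$ be the event that $Q_j\le\kappa$ and $H_j(t)\to\infty$ for all $j\neq\alpha$. Then*

$$\Pr(D_\kappa\setminus W_\alpha)\le13\,\kappa\,\frac{1-p_\alpha(0)}{p_\alpha(0)}.\tag{6}$$

*In particular, the automaton is ε-optimal for $\alpha$ if, for each $j\ne\alpha$, $H_j(t)\to\infty$ with probability 1 for all small $\theta$, and $Q_j\to0$ in probability as $\theta\to0$.*

The proof rests on two lemmas. Put $R_j=p_j/p_\alpha$ and $S=\sum_jR_j$. Sums over $j$ exclude $\alpha$. Given positive weights $u_j(t)$, with $u_j(t+1)$ measurable with respect to $F_t$, define

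$$x(t)=\sum_ju_j(t)R_j(t).$$

Within one step we drop $t$ and mark values at time $t+1$ by a prime. We also write

$$\Delta_j=C_j-C_\alpha,\qquad z_j=\log(u_j'/u_j),\qquad y_j=u_j'R_j,\qquad y=\sum_jy_j,\qquad X=y-x'.$$

If $I=\alpha$, every $R_j$ is multiplied by $(1-\gamma)/(1+\gamma S)$. If $I=j$, then $R_j$ changes by $\gamma/[p_\alpha(1-\gamma)]$ and the other ratios stay fixed. Since $1+S=1/p_\alpha$,

$$X=\frac{y\gamma}{p_\alpha(1+\gamma S)}\quad\text{if } I=\alpha,\qquad X=-\frac{u_j'\gamma}{p_\alpha(1-\gamma)}\quad\text{if } I=j.\tag{7}$$

**LEMMA 1.** *For real $s$ and $\ell\ge0$,*

$$e^s\ge1+\ell s-(\ell-1)^2.\tag{8}$$

*Proof.* The case $\ell=0$ is trivial. Otherwise, combine the standard tangent inequality $e^s\ge\ell(1+s-\log\ell)$ with $\log\ell\le\ell-1$. ∎

**LEMMA 2.** *Suppose that $x\le1$, $y\le1$, and*

$$z_j\le\theta g\Delta_j-\theta^2g^2/u_j'\qquad(j\ne\alpha).\tag{9}$$

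*Then $E_te^{-x'}\ge e^{-x}$.*

*Proof.* Let $\ell=p_\alpha'/p_\alpha$. Thus $\ell=1+\gamma S$ if $I=\alpha$, and $\ell=1-\gamma$ otherwise. From (4) and (7),

$$E_t(\ell X)=\sum_jy_j\,\theta g\Delta_j,\qquad E_t(\ell-1)^2\le\theta^2g^2(p_\alpha S^2+1-p_\alpha)=\theta^2g^2S.$$

Since $S=\sum_jy_j/u_j'$, inequalities (8) and (9) give

$$E_te^{-x'}=e^{-y}E_te^X\ge e^{-y}\Big(1+\sum_jy_jz_j\Big).$$

Consider $F(s)=\exp(-\sum_jq_j)$, where $q_j=R_je^{s_j}$. Its Hessian is $F\cdot(qq^{\top}-\operatorname{diag}q)$. By the Cauchy–Schwarz inequality, $F$ is concave on the convex set $\{s:\sum_j q_j\le1\}$. This set contains $(\log u_j)$ and $(\log u_j')$. The tangent plane at the second point gives $e^{-x}\le e^{-y}(1+\sum_jy_jz_j)$. ∎

*Proof of Theorem 1.* Take

$$h_j(t)=5\kappa-2\theta^2\sum_{s<t}g_s^2e^{-\theta H_j(s)},\qquad u_j(t)=h_j(t)e^{\theta H_j(t)}.$$

Let $\tau$ be the first $t$ at which $x(t)\ge1/2$ or $\min_jh_j(t+1)<3\kappa$. It is a stopping time.

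For $t<\tau$ we have $3\kappa\le h_j'\le h_j\le5\kappa$. Hence $\frac35e^{-\theta}u_j\le u_j'\le e^\theta u_j$, so $y\le e^\theta x<1$. Moreover,

$$z_j-\theta g\Delta_j=\log\frac{h_j'}{h_j}\le-\frac{2\theta^2g^2}{u_j}\le-\frac65e^{-\theta}\,\frac{\theta^2g^2}{u_j'}\le-\frac{\theta^2g^2}{u_j'}.$$

By Lemma 2, $1-e^{-x(t\wedge\tau)}$ is a nonnegative supermartingale. The maximal inequality (Doob 1953) yields

$$\Pr\{\tau<\infty,\ x(\tau)\ge1/2\}\le\frac{5\kappa S(0)}{1-e^{-1/2}}\le13\kappa S(0).$$

On $D_\kappa$ we have $h_j\ge3\kappa$ at all times. So on $D_\kappa$, outside the event just bounded, $\tau=\infty$ and $R_j(t)\le e^{-\theta H_j(t)}/(6\kappa)\to0$. This proves (6). The last assertion follows from (5) and (6), letting first $\theta$ and then $\kappa$ tend to 0. ∎

**COROLLARY 1.** *The MGAE scheme is ε-optimal for $\alpha$ from every interior $P(0)$ in each of the following cases. Conditions are imposed for all $j\ne\alpha$, and $f$ denotes a nonrandom function with $f(t)/\sqrt t\to\infty$.*

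*(i) Condition (1) holds, and $g$ is bounded away from 0 on compact subsets of the interior.*

*(ii) The gain $g$ is constant and $G_j(t)\ge f(t)$. More generally, $g$ is constant and $\#\{t:G_j(t)\le v\}\le N(v)$ for $v\geq0$, where $N$ is nonrandom, finite and nondecreasing, and $N(v)=o(v^2)$.*

*(iii) We have $\inf g>0$, $C_\alpha(t)\le C_j(t)$ and $G_j(t)\ge f(t)$ for all $t$.*

*(iv) The gain $g$ is continuous and positive on the closed simplex, and $G_j(km+m)-G_j(km)\ge\delta$ for all $k$, with fixed $m\geq1$ and $\delta>0$.*

*(v) The gain $g$ is constant, the joint law of the mean penalties does not depend on $\theta$, and $G_j(t)/\sqrt t\to\infty$ with probability 1.*

*Proof.* (i) Put $V(t)=\sum_{s<t}g_s$. Then $H_j\ge\delta V$, and comparison with an integral gives $Q_j\le e^\theta\theta/\delta$. It remains to show that $V(\infty)=\infty$. Fix $i$. We have $p_i(t+1)\ge(1-\nu_t)p_i(t)$, where

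$$\nu_t=\theta g_t+\theta a(P(t))\frac{1-p_i(t)}{p_i(t)}\mathbf 1\{I(t)=i\}\le2\theta,\qquad E_t\nu_t\le2\theta g_t.$$

On $\{V(\infty)<\infty\}$, the conditional Borel–Cantelli lemma gives $\sum\nu_t<\infty$ almost surely. Then every $p_i(t)$ is bounded away from 0, and so is $g_t$. This contradicts $V(\infty)<\infty$.

For the other cases, suppose that $\#\{t:H_j(t)\le v\}\le N(v)$, with $N$ as in (ii). Then $H_j\to\infty$. Also $H_j\ge-N(0)$, because its increments are at most 1 in size. Separating the terms with $H_j(t)\le0$, we get

$$Q_j\le\theta^2N(0)e^{\theta N(0)}+\theta^3\int_0^\infty N(v)e^{-\theta v}\,dv\longrightarrow0\qquad(\theta\to0).$$

Such an $N$ exists whenever $H_j\ge cf$ for a constant $c>0$. This proves (ii), where $H_j=gG_j$, and (iii), where $H_j\ge(\inf g)G_j$. Applied to each realization of the mean penalties, it proves (v).

In case (iv), let $\omega_g$ be the modulus of continuity of $g$ in the maximum norm. Each block of $m$ steps raises $H_j$ by at least $\delta\min g-m\,\omega_g(m\theta)$. For small $\theta$ it follows that $H_j(t)\ge\frac12\delta(\min g)\lfloor t/m\rfloor-m$, and the same estimate applies. ∎

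*Remark.* (a) Case (i) is Baba's theorem, whose original proof uses $\inf g>0$. Under (1), that proof gives an error exponentially small in $1/\theta$, which is sharper than (6). The improvement here is in the class of environments.

## AN EXACT CRITERION FOR THE LINEAR REWARD-INACTION SCHEME

In this section we assume, for some $\eta\in(0,1]$, that

$$a=0,\quad b=1,\quad\text{the } C_i(t)\text{ are nonrandom},\quad C_i(t)\le1-\eta\ \text{ for all } i,t.\tag{10}$$

The sequences $C_i(t)$ are otherwise arbitrary. For $i\ne j$ define

$$A_{ij}(T)=\theta^2\sum_{t<T}e^{-\theta G_{ij}(t)},\qquad\rho_{ij}(\theta)=\min_{T\ge1}\max\Big\{A_{ij}(T),\frac1{A_{ji}(T)}\Big\}.\tag{11}$$

Informally, $A_{ij}(T)$ measures the risk that $j$ has eliminated $i$ by time $T$. The index $\rho_{ij}$ is small when $j$ is eliminated before $i$ has run any real risk.

**THEOREM 2.** *Assume (10), and allow $P(0)$ to have zero components.*

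*(i) For every action $i$ with $p_i(0)>0$,*

$$\Pr(W_i)\ge\exp\Big\{-\frac{13}{\eta^2}\sum_{k\ne i}\rho_{ik}(\theta)\frac{p_k(0)}{p_i(0)}\Big\}.\tag{12}$$

*(ii) The automaton is ε-optimal for $\alpha$ from every $P(0)$ with $p_\alpha(0)>0$ if and only if*

$$\lim_{\theta\to0}\rho_{\alpha j}(\theta)=0\qquad\text{for all } j\ne\alpha.\tag{13}$$

*(iii) Suppose that $r=2$, or that $G_j(t)\ge-K\sqrt t$ for some $K\geq0$ and all $j,t$. Then (13) is necessary and sufficient for ε-optimality from any one interior $P(0)$, in particular from the uniform vector.*

We need three more lemmas. The first lets us obtain both directions of the criterion from the single bound (12).

**LEMMA 3.** *The minimum in (11) is attained, and $\rho_{ij}\rho_{ji}\le5$.*

*Proof.* Since $G_{ji}=-G_{ij}$, the Cauchy–Schwarz inequality gives

$$A_{ij}(T)A_{ji}(T)\ge(\theta^2T)^2.\tag{14}$$

Let $T^*$ be the first $T$ at which this product is at least 1. Then $T^*\ge2$, since the product equals $\theta^4$ at $T=1$. For $T\ge T^*$ the maximum in (11) is $A_{ij}(T)$, which increases. So the minimum is attained and $\rho_{ij}\le A_{ij}(T^*)$. Likewise $\rho_{ji}\le A_{ji}(T^*)$.

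Consecutive terms of either sum have ratio at most $e^\theta$. Therefore

$$\rho_{ij}\rho_{ji}\le(1+e^\theta)^2A_{ij}(T^*-1)A_{ji}(T^*-1)\le5.\qquad∎$$

The next lemma removes the restriction $x,y\le1$ of Lemma 2. It also lets the weights grow faster than the lead alone would permit.

**LEMMA 4.** *For the $L_{R-I}$ scheme, suppose that there are $F_t$-measurable numbers $\beta_j\in[0,1]$ with*

$$z_j\le\theta\Delta_j+\theta\beta_j(1-C_j)-\frac{[\theta+(1-\theta)\beta_j]^2}{u_j'}\qquad(j\ne\alpha).\tag{15}$$

*Then $E_te^{-x'}\ge e^{-x}$.*

*Proof.* Put $\epsilon_j=\theta+(1-\theta)\beta_j$. Let $\ell=1-\epsilon_j$ if $I=j$, and $\ell=1+\sum_j\epsilon_jR_j$ if $I=\alpha$. Then $\ell\ge0$ and $E_t\ell=1$. By the Cauchy–Schwarz inequality,

$$E_t(\ell-1)^2=\sum_jp_j\epsilon_j^2+\frac1{p_\alpha}\Big(\sum_jp_j\epsilon_j\Big)^2\le\sum_j\epsilon_j^2R_j=\sum_j\frac{y_j\epsilon_j^2}{u_j'}.$$

Since $0\le\gamma\le\theta\le\epsilon_j$, we have

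$$\frac{1+\sum_j\epsilon_jR_j}{1+\gamma S}\ge1,\qquad\frac{1-\epsilon_j}{1-\gamma}\le1-\beta_j.$$

Using (7) and $E_{t,i}\gamma=\theta(1-C_i)$, we obtain

$$E_t(\ell X)\ge\theta\sum_jy_j\big[(1-C_\alpha)-(1-\beta_j)(1-C_j)\big]=\theta\sum_jy_j\big[\Delta_j+\beta_j(1-C_j)\big].$$

Also $x-y=\sum_jy_j(e^{-z_j}-1)\ge-\sum_jy_jz_j$. Apply (8) with $s=x-x'=X+x-y$. This gives

$$E_te^{x-x'}\ge1+\sum_jy_j\Big[\theta\Delta_j+\theta\beta_j(1-C_j)-z_j-\frac{\epsilon_j^2}{u_j'}\Big]\ge1.\qquad∎$$

**LEMMA 5.** *Assume (10). For each $j\ne\alpha$ there are nonrandom positive weights $u_j(t)$ and numbers $\beta_j(t)\in[0,1]$ satisfying (15) at all times, with $u_j(0)=13\rho_{\alpha j}/\eta^2$ and $u_j(t)\to\infty$.*

*Proof.* Drop the index $j$, and write $\rho=\rho_{\alpha j}$, $A=A_{\alpha j}$, $B=A_{j\alpha}$. Choose $T\geq1$ with $A(T)\le\rho$ and $B(T)\ge1/\rho$. Put

$$h(t)=13\rho/\eta^2-3A(t),\qquad w(t)=1-\rho B(t).$$

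Then $10\rho/\eta^2\le h(t)\le13\rho/\eta^2$ for $t\le T$, while $w(0)=1$ and $w(T)\le0$. Define

$$u(t)=h(t)e^{\theta G(t)}/w(t)$$

up to and including the first time $\tau$ at which $u(t)\ge2/(\theta\eta)$.

To see that this is well defined, suppose that $t<T$, $w(t)>0$ and $u(t)<2/(\theta\eta)$. Then

$$\frac{w-w'}{w}=\frac{\rho\theta^2u}{h}\le\frac{\theta\eta}5\le\frac1{40}.$$

Hence $w'>0$, which forces $t+1<T$. Also $u'\le\frac{40}{39}e^\theta u\le4/(\theta\eta)$. By induction, $\tau<T$ and $w>0$ up to time $\tau$.

Let $t<\tau$. Since $w'\le1$, we have $u'\ge\frac{10}{13}e^{-\theta}he^{\theta G}$. Therefore

$$\log\frac{h'}h\le-\frac{3\theta^2}{he^{\theta G}}\le-\frac{30}{13}e^{-\theta}\frac{\theta^2}{u'}\le-\frac{2\theta^2}{u'}.$$

Further,

$$\log\frac w{w'}\le\frac{\rho\theta^2e^{\theta G}}{w'}\le\frac{\rho\theta^2e^\theta u'}{h'}\le\frac{\theta^2\eta^2u'}8.$$

Thus $z\le\theta\Delta+\theta^2\eta^2u'/8-2\theta^2/u'$. Take $\beta=\theta\eta u'/4\le1$. The right side of (15) is at least

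$$\theta\Delta+\theta\eta\beta-\frac{2\theta^2+2\beta^2}{u'}=\theta\Delta+\frac{\theta^2\eta^2u'}8-\frac{2\theta^2}{u'},$$

so (15) holds.

For $t\ge\tau$, put $u(t+1)=e^{\theta\eta/2}u(t)$ and $\beta=1$. The right side of (15) is then $\theta(1-C_\alpha)-1/u'\ge\theta\eta/2=z$. ∎

*Proof of Theorem 2.* (i) Lemmas 4 and 5 use no special property of $\alpha$, so take $\alpha=i$. They show that $e^{-x(t)}$ is a submartingale with values in $[0,1]$. Its almost sure limit has mean at least $e^{-x(0)}$, and is therefore positive with at least this probability. When the limit is positive, $x(t)$ is bounded. Since all weights tend to infinity, all $R_j(t)$ then tend to 0. This proves (12).

(ii) Sufficiency follows from (5) and (12). Conversely, suppose that $\rho_{\alpha j}\ge c>0$ along a sequence $\theta\to0$. Lemma 3 gives $\rho_{j\alpha}\le5/c$. Start from $p_\alpha(0)=p_j(0)=1/2$. Then (12) gives $\Pr(W_j)\ge\exp\{-65/(c\eta^2)\}$ along the sequence, and ε-optimality fails by (5).

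(iii) For $r=2$ the preceding argument works from any interior vector. In the other case, suppose again that $\rho_{\alpha j}\ge c$ along a sequence. Put $c_1=\min\{1,ce^{-K}/2\}$ and $T=\lfloor c_1/\theta^2\rfloor$, with $\theta$ so small that $\theta^2T\ge c_1/2$.

For $t<T$ and every $k$ we have $\theta G_k(t)\ge-K$, where $G_\alpha=0$. So $A_{\alpha j}(T)\le c_1e^K<c$, and (11) forces $A_{j\alpha}(T)\le1/c$. Since $G_{jk}=G_k-G_j$, we get for every $k\ne j$, using (14),

$$A_{jk}(T)\le e^KA_{j\alpha}(T)\le\frac{e^K}c,\qquad\frac1{A_{kj}(T)}\le\frac{4e^K}{c\,c_1^2}.$$

All the $\rho_{jk}$ are thus bounded along the sequence. By (12), $\Pr(W_j)$ stays away from 0, and ε-optimality fails. ∎

**COROLLARY 2.** *Assume (10), and suppose that $C_\alpha(t)\le C_j(t)$ for all $j$ and $t$. The automaton is ε-optimal for $\alpha$ from a given interior $P(0)$ if and only if $G_j(t)/\sqrt t\to\infty$ for every $j\ne\alpha$.*

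*Proof.* Sufficiency is Corollary 1(ii). Suppose that $G_j(T)\le L\sqrt T$ for some $L$ and infinitely many $T$, and take $\theta=T^{-1/2}$. Since $G_j$ is nondecreasing, $A_{\alpha j}(T)\ge e^{-L}$ and $A_{j\alpha}(T)\le e^L$. Both sums increase with the number of terms, so $\rho_{\alpha j}\ge e^{-L}$. Now apply Theorem 2(iii) with $K=0$. ∎

*Remarks.*

(b) Let $C_\alpha(t)=0$ and $C_j(t)=\frac12(t+1)^{-q}$ for $j\neq\alpha$, with $q\ge0$. The $L_{R-I}$ scheme is ε-optimal exactly when $q<1/2$. The case $q=1/2$ shows that $o(v^2)$ cannot be replaced by $O(v^2)$ in Corollary 1(ii). It also shows that the condition $\sum\delta_t^2=\infty$ of Oyarzun and Ruf does not suffice for a constant step.

(c) Condition (13) can hold even if $\alpha$ trails by a linear amount infinitely often. Let $r=2$ and $C_i(t)\in\{0,1/2\}$. Let the lead $G=G_j$ move with slopes $\pm1/2$ through the values $0,2,-1,8,-4,32,-16,\dots$. Then $\liminf G(t)/t<0$.

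Let $T$ be the first time at which $G\ge v=\frac32\theta^{-1}\log(1/\theta)$. We have $T=O(v)$, and $G\ge-v/2$ before $T$. Hence $A_{\alpha j}(T)=O(\theta^{1/4}\log(1/\theta))$. The last $\lfloor1/\theta\rfloor$ terms show that $A_{j\alpha}(T)$ is at least a constant times $\theta^{-1/2}$. So (13) holds.

## LEARNING BEHAVIOR UNDER A NONCONSTANT TOTAL GAIN

Theorem 1 uses the weighted lead $H_j$. We now ask when the plain lead can take its place, under the strong hypothesis that, for some $\delta>0$,

$$G_j(t)\ge\delta t\qquad\text{for all } j\ne\alpha,\text{ all } t,\text{ and all sample points}.\tag{16}$$

**THEOREM 3.** *Let $r\ge3$, and let $g$ be continuous and positive on the closed simplex. The MGAE scheme is ε-optimal for $\alpha$ from every interior $P(0)$ in every environment satisfying (16) if and only if $g$ is constant.*

*If $g$ is not constant, there are an interior $P(0)$ and a history-dependent environment satisfying (16), neither depending on $\theta$, such that $\Pr\{p_\alpha(t)\to0\}\to1$ as $\theta\to0$.*

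Use the coordinates $Z_j=\log(p_\alpha/p_j)$, $j\ne\alpha$. They identify the interior of the simplex with $\mathbb R^{r-1}$.

**LEMMA 6.** *Under the assumptions of Theorem 3, if $g$ is not constant, there is a closed polygon in $\mathbb R^{r-1}$ along which $\oint dZ_j/g>0$ for every $j\ne\alpha$.*

*Proof.* Any closed polygon can be joined to the origin by a segment traversed in both directions, without changing $\oint dZ/g$. By concatenation and reversal, these vectors form an additive group. If they span $\mathbb R^{r-1}$, the group contains a lattice of full rank, and so meets the open positive orthant.

Otherwise some $q\ne0$ is orthogonal to all of them. The continuous field $q/g$ is then the gradient of a function $\Phi$. This function is constant on each hyperplane $q\cdot Z=\text{const}$. Hence $g$ depends only on $q\cdot Z$.

Write $q\cdot Z=\sum_ik_i\log p_i$, where $\sum_ik_i=0$ and $k\ne0$. Since $r\ge3$, there is an index $l$ such that both signs occur among the $k_i$ with $i\ne l$. Choose $n_i>0$ for $i\ne l$ with $\sum_{i\ne l}k_in_i=0$.

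Take any interior $P$, multiply each $p_i$ with $i\ne l$ by $e^{-sn_i}$, and normalize. This leaves $q\cdot Z$ unchanged, and the vector tends to $e_l$ as $s\to\infty$. By continuity $g(P)=g(e_l)$. So $g$ is constant, a contradiction. ∎

*Proof of Theorem 3.* For constant $g$, apply Corollary 1(ii). Otherwise take the polygon of Lemma 6. Let its vertices be $\zeta_0,\dots,\zeta_m=\zeta_0$, consecutive ones distinct, and let all its integrals be at least $2c>0$. The environment will steer $Z$ around the polygon to accumulate a large lead, and then spend that lead to eliminate $\alpha$.

Let $g_{\min}=\min g$, let $\|\cdot\|$ be the maximum norm, and put $\mathbf 1=(1,\dots,1)$. At time $t$ the environment chooses a vector $v(t)$ with $\|v(t)\|\le1/4$. All teachers answer $1/4$ to action $\alpha$, and $1/4+v_j(t)$ to action $j$. Thus $\xi\le1/2$, and the vector $G=(G_j)$ satisfies $G(t+1)=G(t)+v(t)$.

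Expanding the logarithms in (2) and using (4), we have, uniformly for $Z(t)$ in a bounded set,

$$Z(t+1)-Z(t)=O(\theta),\qquad E_t[Z(t+1)-Z(t)]=\theta g_tv(t)+O(\theta^2).\tag{17}$$

*Step 1: steering.* Fix a tolerance $\sigma\in(0,1/2)$. A *leg* toward $\zeta$, begun at time $s$, uses the constant vector

$$v=\frac{\zeta-Z(s)}{4\|\zeta-Z(s)\|}$$

until $\|Z(t)-\zeta\|\le\sigma$. Call the leg *regular* if, up to and including its final time,

$$\Big\|Z(t)-Z(s)-\theta v\sum_{s\le k<t}g_k\Big\|\le\theta^{1/4}.\tag{18}$$

Let $Z(s)$ and $\zeta$ lie in a fixed bounded set, and let $\theta$ be small. While (18) holds, $Z$ stays close to a point moving along the segment toward $\zeta$, by between $\theta g_{\min}/4$ and $\theta/4$ per step. So $Z$ stays bounded, and within $O(1/\theta)$ steps either the leg ends or (18) fails.

By (17), until then the vector in (18) is a martingale with increments $O(\theta)$, plus a remainder $O(\theta)$. The martingale has variance $O(\theta)$. By the maximal inequality, the leg is regular with conditional probability $1-O(\theta^{1/2})$.

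On a regular leg the increase of $\theta G$ is $\sum_k(\theta g_kv)/g_k$. By (18) and the continuity of $g$, this differs by a uniform $o(1)$ from $\int dZ/g$ along the segment from $Z(s)$ to the point at distance $\sigma$ from $\zeta$.

A *circuit* starts within $\sigma$ of $\zeta_0$ and consists of legs toward $\zeta_1,\dots,\zeta_m$. Choose $\sigma$ smaller than a third of the shortest edge. Choose it also so small that, for all small $\theta$, a circuit of regular legs raises each $\theta G_j$ by at least $c$. There is a constant $\Lambda$ such that within $\Lambda/\theta$ steps a circuit either ends or ceases to be regular.

*Step 2: the environment.* Put $\delta=\min\{1/8,c/(2\Lambda)\}$ and $Z(0)=\zeta_0-(\Lambda+3)\mathbf 1$. The environment follows this plan:

1. Perform one leg toward $\zeta_0$.
2. Perform circuits until, at the end of one, their number $N$ is at least $(\log t)^2$, where $t$ is the current time.
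3. Use $v=-\frac14\mathbf 1$ from then on.

Whenever $\min_jG_j(t)<\delta t+1/2$, it overrides the plan and uses $v=\frac14\mathbf 1$. By induction on $t$, (16) holds at every sample point. None of these rules involves $\theta$.

In stage 1 the plan and the override agree. Put $Y(t)=\theta\min_j[G_j(t)-\delta t]$. A regular first leg ends with $\theta t/4\ge\Lambda+2$, and hence with $Y\ge\Lambda/2+1$. The quantity $Y$ falls by at most $\theta/2$ per step. Over a regular circuit it rises by at least $c-\delta\Lambda\ge c/2$. Thus $Y\ge1$ in stage 2 as long as (18) has not failed, and the override is inactive.

If the legs are regular, then after $N\geq1$ circuits we have $1/\theta\le t=O(N/\theta)$. For small $\theta$, stage 2 therefore ends with

$$\log^2(1/\theta)\le N\le4\log^2(1/\theta)+1.$$

By Step 1, all these legs are regular with probability $1-O(\theta^{1/2}\log^2(1/\theta))$. In that case stage 3 begins within $\sigma$ of $\zeta_0$, with $Y\ge1+cN/2$. It then runs without override for at least $M=\lfloor c\,\theta^{-1}\log^2(1/\theta)\rfloor$ steps.

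*Step 3: elimination.* During these $M$ steps, $\gamma$ equals $\gamma_1=\theta(3g/4-a)$ if $\alpha$ is chosen, and $\gamma_2=\theta(g-a)$ otherwise. Put $U=p_\alpha/(1-p_\alpha)$. From (2), for small $\theta$ and $U\le\theta^{-1/2}$,

$$E_tU'=U\Big[1+\frac{\gamma_1}{1-\gamma_1}-\frac{\gamma_2}{1+\gamma_2U}\Big]\le\Big(1-\frac{\theta g_{\min}}8\Big)U.$$

Initially $U=O(1)$. By the maximal inequality, $U$ exceeds $\theta^{-1/2}$ during these steps with probability $O(\theta^{1/2})$. The expectation of its final value on the complementary event is $O((1-\theta g_{\min}/8)^M)=o(\theta^3)$. Hence $p_\alpha\le\theta^2$ after the $M$ steps, with probability tending to 1.

From then on, as long as $\alpha$ is not chosen, (3) gives $a\le2\theta^2$. Whatever $v$ is used, it follows that $\gamma=\theta[g(1-\xi)-a]\ge\theta g_{\min}/4$, and $p_\alpha$ decreases geometrically. The probability that $\alpha$ is ever chosen again is at most

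$$\sum_{k\ge0}\theta^2(1-\theta g_{\min}/4)^k=4\theta/g_{\min}.$$

If it is never chosen again, then $p_\alpha(t)\to0$. ∎

## APPLICATION TO MULTI-OBJECTIVE PROBLEMS WITH CHANGING OPERATING CONDITIONS

Baba applied his theorem to the choice of one of $r$ parameter values from noisy measurements of $n$ fixed objective functions. We can now let the objectives change.

Suppose that the $k$th measurement at parameter $i$ is $J_k(i,O_t)+\chi_k(t)$. Here $O_t$ is an operating condition that the automaton does not influence. The noise vectors $\chi(t)$ are identically distributed and independent of the past, of the current action, and of $(O_t)$. Teacher $k$ returns penalty 1 if its measurement is below a fixed level $L_k$, and 0 otherwise. Then $C_i(t)=c_i(O_t)$, where

$$c_i(o)=\frac1n\sum_{k=1}^n\Pr\{J_k(i,o)+\chi_k(0)<L_k\}.$$

Let $(O_t)$ be stationary and ergodic, and let $\alpha$ be the unique minimizer of $E\,c_i(O_0)$. By the ergodic theorem, each $G_j(t)/t$ has a positive limit with probability 1. By Corollary 1(v), every MGAE scheme with constant total gain is ε-optimal for $\alpha$. No rate of convergence is needed, and $\alpha$ need not be best under any single operating condition.

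If instead $(O_t)$ is periodic and $\alpha$ is the unique best parameter on average over a period, Corollary 1(iv) gives the same conclusion for every total gain that is continuous and positive on the closed simplex.

## CONCLUSION

The MGAE scheme does not need an action that is best at every step. A sufficiently large weighted lead is enough, and for constant total gain this means a lead growing faster than $\sqrt t$. For the $L_{R-I}$ scheme under (10), that order is sharp, and (13) is the exact criterion in the senses stated in Theorem 2. With three or more actions, every continuous positive nonconstant total gain can be misled, from a suitable initial vector, by a history-dependent environment in which one action keeps a linear lead.

We have not proved (13) necessary for a single interior initial vector when $r\ge3$ and the leads are not bounded below by a multiple of $-\sqrt t$. Nor have we decided whether the environment in Theorem 3 can be taken nonrandom.

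## REFERENCES

Agresti, A. 1975. On the extinction times of varying and random environment branching processes. J. Appl. Probab. 12:39-46.

Auer, P., N. Cesa-Bianchi, Y. Freund and R.E. Schapire. 2002. The nonstochastic multiarmed bandit problem. SIAM J. Comput. 32:48-77.

Baba, N. 1983. Learning Behaviors of Stochastic Automata and Some Applications. WP-83-119. Laxenburg: International Institute for Applied Systems Analysis.

Baba, N. and Y. Mogami. 2006. A relative reward-strength algorithm for the hierarchical structure learning automata operating in the general nonstationary multiteacher environment. IEEE Trans. Syst., Man, and Cybernetics B. 36:781-794.

Baba, N. and Y. Sawaragi. 1975. On the learning behavior of stochastic automata under a nonstationary random environment. IEEE Trans. Syst., Man, and Cybernetics. 5:273-275.

Doob, J.L. 1953. Stochastic Processes. New York: Wiley.

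Kendall, D.G. 1948. On the generalized "birth-and-death" process. Ann. Math. Statist. 19:1-15.

Lakshmivarahan, S. and M.A.L. Thathachar. 1973. Absolutely expedient learning algorithms for stochastic automata. IEEE Trans. Syst., Man, and Cybernetics. 3:281-286.

Lamberton, D., G. Pagès and P. Tarrès. 2004. When can the two-armed bandit algorithm be trusted? Ann. Appl. Probab. 14:1424-1454.

Norman, M.F. 1968. On the linear model with two absorbing barriers. J. Math. Psychology. 5:225-241.

Oyarzun, C. and J. Ruf. 2014. Convergence in models with bounded expected relative hazard rates. J. Economic Theory. 154:229-244.

Tarrès, P. and P. Vandekerkhove. 2012. On ergodic two-armed bandits. Ann. Appl. Probab. 22:457-476.

Uecker, H. and J. Hermisson. 2011. On the fixation process of a beneficial mutation in a variable environment. Genetics. 188:915-930.
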